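\documentclass[final,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace,cite}

\newcommand{\clash}{\textsc{Clash}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\ast}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

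\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Isometry Thresholds for the \clash Algorithm and the Benefit of Least Absolute Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \clash algorithm of Kyrillidis and Cevher fits a linear model under an $\ell_1$-norm constraint and a combinatorial sparsity model (CSM). Its known guarantee requires the isometry constant $\delta_{3k}$ to be below $0.3658$, and draws no benefit from the norm constraint. We strengthen this guarantee in two ways without changing the algorithm. First, for every CSM and every feasible $\ell_1$-radius, \clash converges linearly and stably when $\delta_{3k}\le 0.58$, while it can fail with $\delta_{3k}<0.615$. Second, for $s$-sparse signals, a support budget $k$, and a radius equal to the norm of the signal, every $\delta_{3k}<1$ is admissible once $s/k$ is small enough. We show that the exact threshold in this regime is $1-(\frac12+o(1))\sqrt{s/k}$. The norm constraint is responsible: without it, the same iteration can fail on $3$-sparse signals with $\delta_{3k}<0.98$, however large $k$ is.
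\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{combinatorial selection and least absolute shrinkage} (\clash) algorithm \cite{KC12} estimates a vector $\xs\in\R^n$ from observations $y=\Phi\xs+\eps\in\R^m$. It targets the problem
\begin{equation}\label{eq:problem}
\min\big\{\|y-\Phi x\|_2^2:\ \|x\|_1\le\lambda,\ \supp(x)\in\Ck\big\},
\end{equation}
where $\Ck$ is a family of admissible supports of size at most $k$. The first constraint comes from the LASSO \cite{Tib96}, and the second from model-based compressive sensing \cite{BCDH10}. When $\lambda=\infty$ and all supports of size $k$ are admissible, \clash is essentially Subspace Pursuit (SP) \cite{DM09}.

Kyrillidis and Cevher \cite[Theorem 1]{KC12} prove that the iterations contract when the restricted isometry constant satisfies $\delta_{3k}<0.3658$; see also \cite{KPC12,CJK15}. For the special case of SP, the best published condition that we know is $\delta_{3k}<0.4859$, due to Song, Xia and Liu \cite{SXL14}. Thus, the theory asks more of \clash than of SP, although the experiments in \cite{KC12} show \clash well ahead when $\lambda$ is close to $\|\xs\|_1$.

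For some thresholding methods, a support budget $k$ larger than the true sparsity $s$ compensates for a large restricted condition number $\kappa$. Jain, Tewari and Kar \cite{JTK14} show that $k$ of order $\kappa^2s$ suffices for iterative hard thresholding (IHT), and for two-stage methods that add far fewer than $k$ indices per iteration. Shen and Li \cite{SL18} give the tight form of the underlying thresholding bound, and Liu and Barber \cite{LB20} reach order $\kappa s$ with other thresholding operators. These results do not cover \clash, which adds $k$ indices at once. In fact, we will see that no such result holds for \clash with $\lambda=\infty$.

In this paper, we first raise the constant $0.3658$ to $0.58$ in the full generality of \cite{KC12}, and show that it cannot be raised to $0.615$. The gain comes from analyzing support expansion and least squares jointly, since the same matrix acts in both steps. We then show that shrinkage changes the nature of the guarantee. For the uniform model with $\lambda=\|\xs\|_1$, \clash converges for any $\kappa$ provided that $k-s>(\kappa/4+3)^2s$, and the leading term $\kappa^2s/16$ is optimal, including its constant. To our knowledge, this is the first isometry guarantee for \clash that is provably false without the $\ell_1$-norm constraint.

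Sections \ref{sec:prelim} and \ref{sec:proj} collect notation and the properties of the two basic operations. Section \ref{sec:algo} recalls the algorithm and states the guarantees. Sections \ref{sec:pf1} and \ref{sec:pf2} derive them from lemmas on the individual steps. Section \ref{sec:examples} gives the worst-case examples, and Section \ref{sec:conc} concludes. The Appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation:} We write $[z]_j$ for an entry of $z$, and $\|z\|$ for its $\ell_2$-norm. For an index set $\cS$, the vector $z_\cS$ agrees with $z$ on $\cS$ and vanishes elsewhere. We set $\sign(0)=0$ and $\cX^\ast=\supp(\xs)$. With $f(z)=\|y-\Phi z\|^2$ and $g(z)=\Phi^T(y-\Phi z)=-\frac12\nabla f(z)$, we have
\begin{equation}\label{eq:expand}
f(z')=f(z)-2\ip{g(z)}{z'-z}+\|\Phi(z'-z)\|^2 .
\end{equation}

\textbf{Sparsity models:} We use the models of \cite{KC12}.
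\begin{definition}[CSM]
A combinatorial sparsity model $\Ck$ is a nonempty family of subsets of $\{1,\dots,n\}$, each of size at most $k$, that is closed under taking subsets. The \emph{uniform model} contains all sets of size at most $k$.
\end{definition}
We always assume that $\xs$ is feasible for \eqref{eq:problem} and that $0<\lambda\le\infty$.

\textbf{The regression matrix:} Isometry is required only on supports generated by the model.
\begin{definition}[Isometry constant \cite{CT05,BCDH10}]
The constant $\delta_{3k}$ is the maximum of $\|\Phi_\cU^T\Phi_\cU-\mathbb I\|_{2\to2}$ over all unions $\cU$ of three sets of $\Ck$, where $\Phi_\cU$ consists of the columns indexed by $\cU$.
\end{definition}
Throughout, $\delta\in(0,1)$ is an upper bound on $\delta_{3k}$, and $\kappa=(1+\delta)/(1-\delta)$. In the convergence proofs, the constants in $O(\cdot)$ depend only on $\delta$. If $u$ is supported on such a union $\cU$, then expanding $\|\Phi(w-u)\|^2\ge0$ gives
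\begin{equation}\label{eq:test}
\|\Phi w\|^2\ge 2\ip{\Phi^T\Phi w}{u}-(1+\delta)\|u\|^2\qquad\text{for every }w.
\end{equation}

\section{Projections onto CSMs and least squares with shrinkage}\label{sec:proj}
The Euclidean projection onto the model is $\cP_{\Ck}(z)=z_\cS$, where $\cS$ maximizes $\|z_\cS\|$ over $\Ck$ \cite[Lemma 1]{KC12}. As in \cite[Theorem 1]{KC12}, projections are exact. Ties may be broken arbitrarily. The second operation is
\[
\cL(\cJ)=\argmin\{f(z):\ \|z\|_1\le\lambda,\ \supp(z)\subseteq\cJ\},
\]
where $\cJ$ is a union of two model sets. The minimizer is unique because $\delta<1$. Part (i) below is standard, and part (ii) is the least squares estimate of \cite{KC12}, which follows Foucart \cite{Fou12}.

\begin{lemma}[Least squares with shrinkage]\label{lem:ls}
Let $z=\cL(\cJ)$, $g=g(z)$ and $u=\xs-z$.
\begin{itemize}
\item[(i)] We have $\ip{g}{z'-z}\le0$ whenever $\supp(z')\subseteq\cJ$ and $\|z'\|_1\le\lambda$. In particular, $\ip{g}{u_\cJ}\le0$. If $\lambda<\infty$ and $\mu=\|g_\cJ\|_\infty$, then $\ip{g}{z}=\mu\lambda$, and $[g]_j=\mu\sign([z]_j)$ on $\supp(z)$.
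\item[(ii)] We have $\|u_\cJ\|\le\delta\|u\|+\sqrt{1+\delta}\,\|\eps\|$ and
\[
\|u\|\le\frac{\|\xs_{\cJ^c}\|}{\sqrt{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\|\eps\| .
\]
\end{itemize}
\end{lemma}

\section{The \clash algorithm and its guarantees}\label{sec:algo}
We analyze Algorithm 1 of \cite{KC12}, omitting only its stopping rule.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\textbf{\clash.} Set $x_0=0$ and $\cX_0=\Gamma_{-1}=\emptyset$. For $i=0,1,\dots$:}\\
\hline
1: & $\cT_i=\supp\big(\cP_{\Ck}(g(x_i)_{\cX_i^c})\big)$, \quad $\cS_i=\cX_i\cup\cT_i$\\
2: & $v_i=\cL(\cS_i)$\\
3: & $\Gamma_i=\supp\big(\cP_{\Ck}(v_i)\big)$\\
4: & $x_{i+1}=\cL(\Gamma_i)$\\
5: & $\cX_{i+1}=\supp(x_{i+1})$\\
\hline
\end{tabular}
\end{center}

Shrinkage can make $\cX_{i+1}$ strictly smaller than $\Gamma_i$. As in the analysis of SP in \cite{DM09}, our first invariant measures the part of the signal that the selected support misses,
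\[
r_i=\|\xs_{\Gamma_{i-1}^c}\|.
\]

\begin{theorem}[Iteration invariant for all CSMs]\label{thm:general}
Let $\Ck$ be any CSM, let $\xs$ be feasible for \eqref{eq:problem}, and let $y=\Phi\xs+\eps$. If $\delta_{3k}\le\delta\le0.58$, then for all $i\ge0$,
\[
r_{i+1}\le\rho\,r_i+C\|\eps\|,\qquad
\|x_i-\xs\|\le\frac{\rho^i}{\sqrt{1-\delta^2}}\|\xs\|+C\|\eps\|,
\]
where $C$ depends only on $\delta$, and
\[
\rho^2=\min\Big\{\frac{2\delta^2(1+\delta^2)}{1-\delta^2},\ 0.39+1.8\,\delta^2\Big\}<1 .
\]
\end{theorem}

At $\delta=0.3658$, where the guarantee of \cite{KC12} ends, we have $\rho<0.6$. For every $\delta$ in its range, $\rho$ is also smaller than the rate $\sqrt{2\delta^2(1+\delta^2)}/(1-\delta^2)$ obtained for SP in \cite{SXL14}. The second guarantee places no absolute bound below one on $\delta$.

\begin{theorem}[Convergence for any isometry constant]\label{thm:tuned}
Let $\Ck$ be the uniform model, let $\xs$ be $s$-sparse with $s<k$, and let $\lambda=\|\xs\|_1$. Suppose that $\delta_{3k}\le\delta<1$ and
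\[
\omega:=\Big(\frac\kappa4+3\Big)^2\frac{s}{k-s}<1 .
\]
Then, for all $i\ge0$,
\[
\|x_i-\xs\|\le C\rho^i\|\xs\|+C\|\eps\|,\qquad \rho^2=1-\frac{4(1-\omega)}{\kappa+4},
\]
where $C$ depends only on $\delta$ and $\omega$.
\end{theorem}

The iterates take finitely many values. Hence, when $\eps=0$, both theorems give exact recovery after finitely many iterations.

\begin{remark}[Mismatch in the radius]
For any finite $\lambda>0$ and $\xs\ne0$, Theorem \ref{thm:tuned} applies to $\tilde x=\lambda\xs/\|\xs\|_1$ with noise $\eps+\Phi(\xs-\tilde x)$. The error bound then gains a term proportional to $\big|1-\lambda/\|\xs\|_1\big|\,\|\xs\|$.
\end{remark}

\begin{remark}[Other algorithms]
Our thresholds concern \clash. For the uniform model, known sufficient conditions are $\delta_{3k}<1/\sqrt3$ for hard thresholding pursuit \cite{Fou11}, $\delta_{3k}<(\sqrt5-1)/2$ for IHT \cite{ZL20}, and $\delta_{ts}<\sqrt{1-1/t}$, $t\ge4/3$, for $\ell_1$-minimization \cite{CZ14}. Section \ref{sec:examples} shows that \clash cannot match the second condition over all CSMs, nor the third when $s/k$ is small.
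\end{remark}

\section{Proof of Theorem \ref{thm:general}}\label{sec:pf1}
Fix $i$, and write
\[
\cS=\cS_i,\qquad \cM=\cX^\ast\setminus\cS,\qquad e=\xs-x_i,\qquad h=\xs-v_i,\qquad E=\|\eps\|(r_i+\|\eps\|).
\]
Note that $e_\cM=h_\cM=\xs_\cM$. The first lemma is the pruning estimate of \cite[Lemma 5]{SXL14}, which remains valid for CSMs.

\begin{lemma}[Combinatorial selection -- Step 3]\label{lem:prune}
We have $r_{i+1}^2\le\|e_\cM\|^2+2\|h_\cS\|^2$.
\end{lemma}

The two terms on the right can be bounded separately.

\begin{lemma}[Separate bounds -- Steps 1 and 2]\label{lem:separate}
If $\delta\le0.58$, then
\[
\|e_\cM\|^2\le2\delta^2r_i^2+O(E),\qquad \|h_\cS\|^2\le\frac{\delta^2}{1-\delta^2}\|e_\cM\|^2+O(E).
\]
\end{lemma}

These bounds give contraction up to $\delta\approx0.53$. To go further, we apply the isometry to $e$ and to a combination of $e$ and $h$, and link the two through the symmetry of $\Phi^T\Phi$.

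\begin{lemma}[Joint bound -- Steps 1 and 2]\label{lem:joint}
If $\delta\le0.58$, then
\[
\|e_\cM\|^2+2\|h_\cS\|^2\le(0.39+1.8\,\delta^2)\,r_i^2+O(E).
\]
\end{lemma}

Lemmas \ref{lem:prune}--\ref{lem:joint} give $r_{i+1}^2\le\rho^2r_i^2+C_0\|\eps\|(r_i+\|\eps\|)$ for some $C_0=C_0(\delta)$. Therefore,
\begin{equation}\label{eq:root}
r_{i+1}\le\rho\,r_i+\max\big\{C_0/(2\rho),\sqrt{C_0}\big\}\,\|\eps\| .
\end{equation}
Moreover, $\rho^2\le0.39+1.8\cdot0.58^2=0.99552$. Iterating from $r_0=\|\xs\|$ and applying Lemma \ref{lem:ls}(ii) to $x_i=\cL(\Gamma_{i-1})$ completes the proof.

\section{Proof of Theorem \ref{thm:tuned}}\label{sec:pf2}
Here we follow the data error from $v=v_i$, through $x=x_{i+1}$, to $v'=v_{i+1}$. Let $g=g(x)$, $\nu=\|g_{\Gamma_i}\|_\infty$, $h=\xs-v$ and $\eta=s/(k-s)$. Define
\[
F_i=\|\Phi(\xs-v_i)\|^2,\qquad d_i=\max\{|\supp(v_i)|-k,\,0\},\qquad \pi_i=\frac{d_i}{k+d_i}.
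\]
Thus $d_i\le k$ counts the entries discarded in Step 3, and $\pi_i\in[0,\frac12]$. In this section, $E=\|\eps\|(\sqrt{F_i}+\|\eps\|)$.

Steps 3 and 4 may increase $f$. The $\ell_1$-norm constraint forces the discarded entries to be small, which limits this increase.

\begin{lemma}[Cost of selection -- Steps 3 and 4]\label{lem:loss}
There is a set $\cD\subseteq\Gamma_i^c$ of size $l\le d_i$ such that, with
\[
\phi=\frac lk,\qquad \theta=\frac{\sqrt s\,\|h\|}{(k-s)(1+\phi)},\qquad W=\|g_\cD\|_1-l\nu,
\]
every $\chi\ge0$ satisfies
\[
f(x)-f(v)\le2(1-\chi)\theta W+(1+\delta)\chi^2\theta^2l(1+\phi).
\]
\end{lemma}

A large value of $W$ means a large gradient outside the selected support. The next expansion uses this gradient to win back part of the cost, in addition to its progress toward $\xs$.

\begin{lemma}[Gain of expansion -- Steps 1 and 2]\label{lem:gain}
With the quantities of Lemma \ref{lem:loss} and $\chi=1-\pi_{i+1}$,
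\begin{align*}
f(x)-f(v')\ge{}&\frac4\kappa(1-8\eta)F_{i+1}-3\eta(F_i+F_{i+1})\\
&+2(1-\chi)\theta W-(1+\delta)\chi(1-\chi)\theta^2l(1+\phi)-O(E).
\end{align*}
\end{lemma}

We also need a crude bound. The vector $v_{\Gamma_i}$ is feasible in Step 4, and $\|v-v_{\Gamma_i}\|\le\|h\|$. Since $x$ is feasible in the next Step 2,
\begin{equation}\label{eq:crude}
\sqrt{f(v')}\le\sqrt{f(x)}\le(1+\sqrt\kappa)\sqrt{F_i}+\|\eps\| .
\end{equation}
In particular, $f(v)=F_i+O(E)$ and $f(v')=F_{i+1}+O(E)$.

Now combine the two lemmas with $\chi=1-\pi_{i+1}$. The terms in $W$ cancel. With $K=\kappa\eta(1+\eta)$, the terms in $\theta^2$ add up to
\[
(1+\delta)\chi\theta^2l(1+\phi)=(1+\delta)\chi\,\frac{sk}{(k-s)^2}\,\frac{\phi}{1+\phi}\,\|h\|^2\le K\pi_i(1-\pi_{i+1})F_i .
\]
Since $(\frac12-\pi_i)(\frac12-\pi_{i+1})\ge0$, we have $\pi_i(1-\pi_{i+1})\le\frac14+\frac12(\pi_i-\pi_{i+1})$. Hence
\[
bF_{i+1}\le\Big(a+\frac K2(\pi_i-\pi_{i+1})\Big)F_i+O(E),\qquad a=1+3\eta+\frac K4,\quad b=1+\frac4\kappa(1-8\eta)-3\eta .
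\]
The hypothesis reads $\eta(\kappa+12)^2=16\omega<16$. It implies $\kappa^2\eta<16$, so
\[
b-a=\frac4\kappa\Big(1-\frac\eta{16}\big(\kappa^2+\kappa^2\eta+24\kappa+128\big)\Big)\ge\frac4\kappa(1-\omega).
\]
As $1<b\le1+4/\kappa$, we obtain $a/b\le\rho^2$.

Consider the potential $V_i=\exp(K\pi_i/(2a))F_i$, which lies between $F_i$ and $3F_i$. The inequality $1+t\le\exp(t)$ gives $V_{i+1}\le\rho^2V_i+O(E)$. As in \eqref{eq:root}, and since $\rho^2\ge1/5$,
\[
\sqrt{V_{i+1}}\le\rho\sqrt{V_i}+O(\|\eps\|).
\]
Finally, $f(v_0)\le f(0)$ gives $\sqrt{F_0}=O(\|\xs\|+\|\eps\|)$, and \eqref{eq:crude} gives $\|x_{i+1}-\xs\|=O(\sqrt{F_i}+\|\eps\|)$. The theorem follows.

\section{Worst-case examples}\label{sec:examples}
The following examples delimit both guarantees. They are noiseless, start from $x_0=0$, and do not depend on how ties are broken. Their matrices are square.

\begin{theorem}[Limits of \clash]\label{thm:lower}
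There are instances on which $x_i$ does not converge to $\xs$ in each of the following settings.
\begin{itemize}
\item[(a)] A CSM with three maximal sets, $\lambda=\|\xs\|_1$, and $\delta_{3k}<0.615$.
\item[(b)] The uniform model with any given $k\ge3$, a $3$-sparse $\xs$, $\lambda=\infty$, and $\delta_{3k}<0.98$.
\item[(c)] For every large integer $t$, the uniform model with an $s$-sparse $\xs$, $k\ge t^8s$, $\lambda=\|\xs\|_1$, and $\delta_{3k}\le1-(\frac12-o(1))t^{-4}$ as $t\to\infty$.
\end{itemize}
\end{theorem}

By (a), the best possible constant in Theorem \ref{thm:general} lies in $[0.58,0.615)$. Part (b) isolates the effect of shrinkage. For $k\ge2314$, Theorem \ref{thm:tuned} with $\kappa=99$ shows that the same matrix, signal and budget lead to exact recovery once $\lambda=\|\xs\|_1$. Part (c) shows that Theorem \ref{thm:tuned} is asymptotically sharp.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
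Consider the uniform model with $\eps=0$ and $\lambda=\|\xs\|_1$. Let $\delta^\star(\sigma)$ be the supremum of those $\delta$ for which \clash recovers $\xs$ on every instance with $s\le\sigma k$ and $\delta_{3k}\le\delta$. Then
\[
\delta^\star(\sigma)=1-\big(\tfrac12+o(1)\big)\sqrt\sigma\qquad\text{as }\sigma\to0 .
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:tuned} applies when $\kappa<4\sqrt{1/\sigma-1}-12$, and $1-\delta=2/(\kappa+1)$. For the converse, use Theorem \ref{thm:lower}(c) with $t=\lceil\sigma^{-1/8}\rceil$.
\end{proof}

\section{Conclusions}\label{sec:conc}
Over all CSMs and all feasible radii, the isometry threshold of \clash lies between $0.58$ and $0.615$. Its exact value remains open. For the uniform model with a matched radius, the threshold tends to one as $s/k\to0$, at a rate that we have determined, whereas it stays below $0.98$ without the norm constraint. This gives a worst-case counterpart to the empirical advantage of shrinkage reported in \cite{KC12}. It would be interesting to know which structured models, paired with which norms, show the same effect.

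\appendix
\subsection{Proof of Lemma \ref{lem:ls}}
The first claim is the optimality condition of a convex problem. Taking $z'=\xs_\cJ$ gives $\ip{g}{u_\cJ}\le0$. For finite $\lambda$, the vector $z$ maximizes $\ip{g}{\cdot}$ over the feasible set, so $\ip gz=\mu\lambda$. Equality in $\ip gz\le\mu\|z\|_1\le\mu\lambda$ gives the sign condition. We will also use the converse: a vector supported on $\cJ$ that has $\ell_1$-norm $\lambda$ and satisfies the sign condition meets the optimality condition, and so equals $\cL(\cJ)$.

For (ii), restrict all vectors to $\cU=\cJ\cup\cX^\ast$. Then $g=Gu+\xi$, where $G=\Phi_\cU^T\Phi_\cU$, $\xi=\Phi_\cU^T\eps$ and $\|\xi\|\le\sqrt{1+\delta}\|\eps\|$. By (i),
\[
\|u_\cJ\|^2\le\ip{u-Gu-\xi}{u_\cJ}\le(\delta\|u\|+\|\xi\|)\|u_\cJ\| .
\]
Write $\|u\|=a+\|\xi\|/(1-\delta)$. If $a\le0$, the last claim is clear. Otherwise, it follows from
$\|\xs_{\cJ^c}\|^2\ge\|u\|^2-(\delta\|u\|+\|\xi\|)^2\ge(1-\delta^2)a^2$. \qed

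\subsection{Proofs of the lemmas for Theorem \ref{thm:general}}
\begin{proof}[Proof of Lemma \ref{lem:prune}]
Write $v=v_i$ and $\Gamma=\Gamma_i\subseteq\cS$, and let $\cI=(\cX^\ast\cap\cS)\setminus\Gamma$. Step 3 gives $\|v_{\cX^\ast}\|\le\|v_\Gamma\|$. Removing the common indices, we get $\|v_\cI\|\le\|v_{\Gamma\setminus\cX^\ast}\|=\|h_{\Gamma\setminus\cX^\ast}\|$. Thus
\[
\|\xs_\cI\|\le\|h_\cI\|+\|h_{\Gamma\setminus\cX^\ast}\|\le\sqrt2\,\|h_\cS\| .
\]
It remains to note that $r_{i+1}^2=\|e_\cM\|^2+\|\xs_\cI\|^2$.
\end{proof}

For the next two proofs, restrict all vectors to $\cU=\cS\cup\cM$, which is a union of three model sets. Let $\cJ=\Gamma_{i-1}$, $\cB=\cT_i\setminus\cX^\ast$, $g=g(x_i)$ and $p=g(v_i)$. Then $e_\cB=0$ and
\[
r_i^2=\|e_{\cS\setminus\cJ}\|^2+\|e_{\cM\setminus\cJ}\|^2\le\|e\|^2 .
\]
With $G=\Phi_\cU^T\Phi_\cU$ and $\xi=\Phi_\cU^T\eps$, we have $g=Ge+\xi$ and $p=Gh+\xi$. Lemma \ref{lem:ls}(ii) and $\|\xs_\cM\|\le\|e\|$ show that $\|e\|$ and $\|h\|$ are $O(r_i+\|\eps\|)$. Replacing $Ge,Gh$ by $g,p$ in a fixed quadratic expression therefore costs $O(E)$.

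The isometry bound $\|Gu-u\|^2\le\delta^2\|u\|^2$ can be written as
\begin{equation}\label{eq:rip}
(1-\delta^2)\|u\|^2\le2\ip{Gu}{u}-\|Gu\|^2 .
\end{equation}
Since $\cX^\ast\setminus\cX_i\in\Ck$, Step 1 gives $\|g_{\cX^\ast\setminus\cX_i}\|\le\|g_{\cT_i}\|$. Removing the common indices gives the first inequality below. The others follow from Lemma \ref{lem:ls}(i), the last because $x_i$ is feasible in Step 2:
\begin{equation}\label{eq:facts}
\|g_\cM\|\le\|g_\cB\|,\qquad \ip{g}{e_\cJ}\le0,\qquad \ip{p}{h_\cS}\le0,\qquad \ip{p}{(h-e)_\cS}\le0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:separate}]
By \eqref{eq:facts}, $\|g\|^2\ge\|g_{\cS\cap\cX^\ast}\|^2+2\|g_\cM\|^2$. Apply \eqref{eq:rip} to $e$ and maximize over the entries of $g$:
\begin{align*}
(1-\delta^2)\|e\|^2&\le2\ip{g}{e_{\cJ^c}}-\|g_{\cS\cap\cX^\ast}\|^2-2\|g_\cM\|^2+O(E)\\
&\le\|e_{\cS\setminus\cJ}\|^2+\tfrac12\|e_{\cM\setminus\cJ}\|^2+O(E).
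\end{align*}
This rearranges to $\frac12\|e_{\cM\setminus\cJ}\|^2+(1-\delta^2)\|e_\cJ\|^2\le\delta^2r_i^2+O(E)$. The first claim follows since $1-\delta^2\ge\frac12$. For the second, Lemma \ref{lem:ls}(ii) gives $\|h_\cS\|^2\le\delta^2(\|h_\cS\|^2+\|e_\cM\|^2)+O(E)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:joint}]
We form a weighted sum of valid inequalities, as is done in performance estimation \cite{DT14}. Let $c=1-0.58^2=0.6636$, $\Delta=0.58^2-\delta^2\ge0$, $\tilde h=h-0.4e$ and $\tilde p=p-0.4g$. Up to $O(E)$, the following hold:
\[
\begin{array}{rcll}
0&\le&2\ip{\tilde p}{\tilde h}-\|\tilde p\|^2-c\|\tilde h\|^2&\quad\text{(weight }1),\\[2pt]
\Delta\|e\|^2&\le&2\ip{g}{e}-\|g\|^2-c\|e\|^2&\quad\text{(weight }0.375),\\[2pt]
0&=&\ip{g}{\tilde h}-\ip{\tilde p}{e}&\quad\text{(weight }0.4),\\[2pt]
0&\le&-\ip{\tilde p+0.4g}{(0.5h-0.07e)_\cS}&\quad\text{(weight }2),\\[2pt]
0&\le&-\ip{g}{e_\cJ}&\quad\text{(weight }0.646),\\[2pt]
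0&\le&\|g_\cB\|^2-\|g_\cM\|^2&\quad\text{(weight }0.375).
\end{array}
\]
The first two come from \eqref{eq:rip}, and the third from the symmetry of $G$. The rest come from \eqref{eq:facts}, using $0.5h-0.07e=0.43h+0.07(h-e)$.

The weighted sum of the right-hand sides splits over coordinates. In the two cases below, $e,h,g,\tilde p$ denote the entries at one coordinate, and $\iota$ is $1$ if that coordinate is in $\cJ$ and $0$ otherwise.

\emph{A coordinate in $\cS$} contributes
\[
\big[-\tilde p^2+2\tilde p(0.5h-0.53e)-c(h-0.4e)^2-0.375ce^2\big]+\big[-0.375g^2+0.646(1-\iota)ge\big],
\]
except that the second bracket is absent on $\cB$, where $e=0$. Maximizing over $\tilde p$ bounds the first bracket by
\[
-0.4136h^2+0.00088eh-0.074126e^2\le-0.413h^2-0.0736e^2 .
\]
The second bracket is at most $(1-\iota)\frac{0.323^2}{0.375}e^2\le0.2783(1-\iota)e^2$. The total is at most $-0.413h^2+0.2047(1-\iota)e^2$.

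\emph{A coordinate in $\cM$} has $h=e$ and contributes
\[
\big[-\tilde p^2+0.8\tilde pe-0.735ce^2\big]+\big[-0.75g^2+2(0.495-0.323\iota)ge\big].
\]
The first bracket is at most $-0.327746e^2$. The second is at most $0.3267e^2$ if $\iota=0$, and at most $0.04e^2$ if $\iota=1$.

Summing over all coordinates, we find
\[
0.413\|h_\cS\|^2+0.001\|e_{\cM\setminus\cJ}\|^2+0.28\|e_{\cM\cap\cJ}\|^2\le0.2047\|e_{\cS\setminus\cJ}\|^2-0.375\Delta\|e\|^2+O(E).
\]
Adding $0.2055\|e_{\cM\setminus\cJ}\|^2$ to both sides yields
\[
0.2065\big(\|e_\cM\|^2+2\|h_\cS\|^2\big)\le(0.2055-0.375\Delta)r_i^2+O(E).
\]
Finally, $0.2055-0.375\Delta=0.07935+0.375\delta^2\le0.2065(0.39+1.8\delta^2)$ for $\delta\le0.58$.
\end{proof}

\subsection{Proofs of the lemmas for Theorem \ref{thm:tuned}}
We use the standard cone condition; see, e.g., \cite{BRT09}. If $\|z\|_1\le\|\xs\|_1$ and $u=\xs-z$, then the triangle inequality gives
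\begin{equation}\label{eq:cone}
\|z_{(\cX^\ast)^c}\|_1\le\|u_{\cX^\ast}\|_1\le\sqrt s\,\|u\|,\qquad \|u\|_1\le2\sqrt s\,\|u\| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
If $d_i=0$, then $x=v$, and we take $\cD=\emptyset$. Otherwise, relabel the coordinates so that $\sigma_j=|[v]_j|$ is nonincreasing and $\Gamma_i=\{1,\dots,k\}$. Put $\sigma_j=0$ for $j>k+d_i$. For $0\le l\le d_i$, let
\[
W_l=\sum_{j=k+1}^{k+l}\big(|[g]_j|-\nu\big),\qquad w_l=\sigma_{k+l}-\sigma_{k+l+1}\ge0 .
\]
Lemma \ref{lem:ls}(i) gives $\ip gx=\nu\lambda\ge\nu\|v\|_1$. Since $|[g]_j|\le\nu$ on $\Gamma_i$, summation by parts yields
\[
\ip{g}{v-x}\le\sum_{j>k}\sigma_j\big(|[g]_j|-\nu\big)=\sum_{l=1}^{d_i}w_lW_l .
\]
By \eqref{eq:cone},
\[
\sum_{l=1}^{d_i}w_l(k-s+l)=(k-s)\sigma_{k+1}+\sum_{j>k}\sigma_j\le\sum_{j>s}\sigma_j\le\sqrt s\,\|h\| .
\]
Choose $l\in\{0,\dots,d_i\}$ to maximize $W_l/(k-s+l)$, and let $\cD=\{k+1,\dots,k+l\}$. Then $W=W_l\ge0$. Since $k-s+l\ge(k-s)(1+\phi)$, we obtain $\ip{g}{v-x}\le\theta W$.

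Next, let $p=g(v)$, $\mu=\|p_{\cS_i}\|_\infty$ and $u_0=\sign(g_\cD)-\phi\sign(v_{\Gamma_i})$. Then $\|u_0\|^2\le l(1+\phi)$. The sign condition for $v$ gives
\[
\ip{g-p}{u_0}\ge\|g_\cD\|_1-l\mu+\phi k(\mu-\nu)=W .
\]
Since $g-p=\Phi^T\Phi(v-x)$, inequality \eqref{eq:test} with $u=\chi\theta u_0$ gives
\[
\|\Phi(v-x)\|^2\ge2\chi\theta W-(1+\delta)\chi^2\theta^2l(1+\phi).
\]
The claim follows because $f(x)-f(v)=2\ip{g}{v-x}-\|\Phi(v-x)\|^2$ by \eqref{eq:expand}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
In this proof, $\cS=\cS_{i+1}$, $\cT=\cT_{i+1}$ and $\cM=\cX^\ast\setminus\cS$. Let
\[
h'=\xs-v',\qquad p'=g(v'),\qquad \mu'=\|p'_\cS\|_\infty,\qquad q=g-p'=\Phi^T\Phi(v'-x).
\]
Lemma \ref{lem:ls}(i) gives $\ip{p'}{v'-x}\ge0$. Hence $f(x)-f(v')\ge\|\Phi(v'-x)\|^2$ by \eqref{eq:expand}. We bound the latter by \eqref{eq:test}, with a test vector made of two parts.

\emph{Progress toward $\xs$.} Let $L=\|\xs_\cM\|_1=\|h'_\cM\|_1$ and
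\[
u_1=\tfrac12h'-h'_\cM+\frac Lk\sign(g_\cT).
\]
Let $\zeta=\|g_\cM\|_\infty$. By Step 1, either $\zeta=0$, or $|\cT|=k$ and $|[g]_j|\ge\zeta$ on $\cT$. In both cases,
\[
\ip{q}{\sign(g_\cT)}\ge k(\zeta-\mu').
\]
Also, $\ip{p'}{h'_\cS}\le\mu'\|\xs_\cS\|_1-\mu'\lambda=-\mu'L$. Therefore,
\[
-\ip{q}{h'_\cM}\ge\ip{p'}{h'}+(\mu'-\zeta)L .
\]
Adding these bounds gives $\ip{q}{u_1}\ge\ip{p'}{h'}+\frac12\ip{q}{h'}$. Now $\ip{p'}{h'}=F_{i+1}+\ip{\eps}{\Phi h'}$, and $\ip{q}{h'}=\ip{p'}{v'-x}-\ip{\eps}{\Phi(v'-x)}$. The two noise terms are $O(E)$ by \eqref{eq:crude}, so
\begin{equation}\label{eq:u1}
\ip{q}{u_1}\ge F_{i+1}-O(E).
\end{equation}
The vector $\frac12h'-h'_\cM$ differs from $\frac12h'$ only in signs. Using \eqref{eq:cone} and $L\le\sqrt s\|h'\|$, we get
\begin{align}
\|u_1\|^2&\le\tfrac14\|h'\|^2+\frac Lk\big(\|h'_\cS\|_1+L\big)\le\big(\tfrac14+2\eta\big)\|h'\|^2,\label{eq:u1a}\\
\|(u_1)_\cS\|_1&\le\tfrac12\|h'_\cS\|_1+L\le\tfrac32\sqrt s\,\|h'\| .\label{eq:u1b}
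\end{align}

\emph{Recovery of the selection cost.} Let $\phi'=d_{i+1}/k\le1$, so that $\chi=1/(1+\phi')$ and $\chi\phi'=1-\chi$. Let $\cD'\subseteq\cT$ index the $\min\{l,|\cT|\}$ largest entries of $g_\cT$ in magnitude. Since $\cD$ is disjoint from $\cX_{i+1}$, Step 1 gives $\|g_{\cD'}\|_1\ge\|g_\cD\|_1$. Since $|\cT|\le k$, there is a set $\cI\subseteq\cX_{i+1}\cap\supp(v')$ of size $d_{i+1}$. Define
\[
u_2=\phi'\sign(g_{\cD'})-\phi\sign(v'_\cI).
\]
On $\cI$, we have $|[g]_j|\le\nu$ and $[p']_j=\mu'\sign([v']_j)$. As $\phi d_{i+1}=\phi'l$,
\begin{equation}\label{eq:u2}
\ip{q}{u_2}\ge\phi'\big(\|g_\cD\|_1-l\mu'\big)+\phi'l(\mu'-\nu)=\phi'W .
\end{equation}
The sets $\cD'$ and $\cI$ are disjoint subsets of $\cS$. Hence $\|u_2\|^2\le l\phi'(\phi'+\phi)\le l\phi'(1+\phi)$, and
\[
\|\chi\theta u_2\|_\infty\le\frac{\sqrt s\,\|h\|}{k-s}\cdot\frac{\max\{\phi,\phi'\}}{(1+\phi)(1+\phi')}\le\frac{\sqrt s\,\|h\|}{2(k-s)} .
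\]

\emph{Combination.} Take $u=\frac4\kappa u_1+\chi\theta u_2$, which is supported on $\cS\cup\cX^\ast$. By \eqref{eq:u1} and \eqref{eq:u2},
\[
2\ip qu\ge\frac8\kappa F_{i+1}+2(1-\chi)\theta W-O(E).
\]
By \eqref{eq:u1a}, \eqref{eq:u1b} and the two bounds on $u_2$,
\[
\|u\|^2\le\frac4{\kappa^2}(1+8\eta)\|h'\|^2+\frac{6\eta}\kappa\|h\|\|h'\|+\chi(1-\chi)\theta^2l(1+\phi).
\]
Finally, $(1+\delta)\|h'\|^2\le\kappa F_{i+1}$ and $(1+\delta)\|h\|\|h'\|\le\frac\kappa2(F_i+F_{i+1})$. Substituting in \eqref{eq:test} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
In each construction, the coordinates are partitioned into blocks. A vector is \emph{flat} if it is constant on every block. We specify a positive definite $G$ on the flat vectors, let it be a multiple of the identity on their orthogonal complement, and set $\Phi=G^{1/2}$. The signal $\xs$ is flat. If $\cJ$ is a union of blocks, then $\cL(\cJ)$ and its gradient are flat, by uniqueness and invariance under permutations within blocks.

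Rescaling $\Phi$ does not change the noiseless iterates. So if $G$ has condition number $\kappa_0$, we may assume $\delta_{3k}\le(\kappa_0-1)/(\kappa_0+1)$. Each construction has a singleton block $\sO$ with a very large coefficient. It steers the first iteration, and its other effects vanish as a parameter $N$ grows.

We repeatedly pass to the limit in $\cL(\cJ)$, for $\cJ\supseteq\sO$, as follows. Comparison with the feasible point $\xs_\sO$ keeps the error coordinates bounded. Every limit point is feasible for the limiting problem, and every strictly feasible point of that problem is feasible for large $N$. Hence the errors converge to those of the unique limiting minimizer.

\begin{proof}[Proof of (a)]
For small $\tau>0$, consider the following vectors, with coordinates labeled $(\sM,\sA,\sB,\sC)$:
\begin{align*}
e&=(1,\ 0.77,\ 0,\ -0.32),& g&=(0.58-\tau,\ 0.615,\ 0.58,\ 0),\\
h&=(1,\ 0.33,\ -0.11,\ -0.44-\tau),& p&=(0.65755-\tau,\ 0.08,\ 0.24,\ 0).
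\end{align*}
Since $\ip gh=\ip pe=0.71915-\tau$, the linear map $H$ given by $He=g-e$ and $Hh=p-h$ is symmetric on the span of $e,h$. At $\tau=0$, the Gram matrices of $(e,h)$ and of $(He,Hh)$ are
\[
Y=\begin{pmatrix}1.6953&1.3949\\1.3949&1.3146\end{pmatrix},\qquad
Z=\begin{pmatrix}0.639225&0.526379\\0.526379&0.4958720025\end{pmatrix}.
\]
The matrix $0.615^2Y-Z$ has diagonal entries above $0.0019$ and $0.0013$, and off-diagonal entry in $(0,0.0013)$. It is therefore positive definite, and $\|H\|<0.615$ for small $\tau$.

Krein's extension theorem \cite{Kre47,DKW82} states that a symmetric map from a subspace of a Euclidean space into that space extends to a symmetric matrix of the same norm. We obtain a symmetric $G_0$ with $G_0e=g$, $G_0h=p$ and $\|G_0-\mathbb I\|<0.615$.

Take singletons $\sO,\sM,\sC$, and blocks of sizes $|\sA|=N^2$ and $|\sB|=9N^2$. The maximal sets of the CSM are $\sO\cup\sM\cup\sA$, $\sO\cup\sC$ and $\sA\cup\sB$. Describe flat vectors in the orthonormal basis of normalized block indicators. Let $G$ be $1\oplus G_0$ with additional entries $G_{\sO\sC}=G_{\sC\sO}=1/N$, and the identity on the complement. For large $N$, we have $\delta_{3k}<0.615$. Let $\xs=(N^2;1,0.77,0,0)$ and $\lambda=\|\xs\|_1$.

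For bounded $\xs-z$, the norm constraint reads $|z_\sA|+3|z_\sB|\le0.77+O(1/N)$. The error of $\cL(\sO\cup\sC)$ thus tends to $(0;e)$, because $g_\sC=0$. The error of $\cL(\sO\cup\sA\cup\sB\cup\sC)$ tends to $(0;h)$. Indeed, the corresponding point $(z_\sA,z_\sB,z_\sC)=(0.44,0.11,0.44+\tau)$ is on the limiting boundary, and $(p_\sA,p_\sB,p_\sC)=0.08\,(1,3,0)$ is an outward normal there.

Now let $N$ be large. The coordinates of $g(0)$ on $\sO$ and $\sC$ tend to infinity, and the others are bounded. Hence $x_1=\cL(\sO\cup\sC)$, with support $\sO\cup\sC$. Since $g_\sB>g_\sM>0$, the next expansion is $\cT_1=\sA\cup\sB$. Since $0.44+\tau>0.44$, Step 3 returns $\Gamma_1=\sO\cup\sC$. Therefore $x_2=x_1\ne\xs$.
\end{proof}

\begin{proof}[Proof of (b)]
Take singletons $\sO,\sM,\sA$ and blocks with $|\sB|=|\sC|=k-1$. Define $G$ as in (a), now with $G_0=\Psi^T\Psi$, where
\[
\Psi=\begin{pmatrix}1&-1&-\frac12&0\\0&0&-\frac12&0\\0&1&1&0\\ \frac12&\frac12&0&1\end{pmatrix},\qquad
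\Psi^{-1}=\begin{pmatrix}1&1&1&0\\0&2&1&0\\0&-2&0&0\\-\frac12&-\frac32&-1&1\end{pmatrix}.
\]
The squared Frobenius norms are $6$ and $16.5$. For large $N$, the spectrum of $G$ therefore lies in $(1/16.5,\,6)$. Its condition number is below $99$, which gives $\delta_{3k}<0.98$ after rescaling.

Let $\xs=(N^2;1,1,0,0)$ and $\lambda=\infty$, and let $N\to\infty$ with $k$ fixed. As before, $x_1=\cL(\sO\cup\sC)$. Outside $\sO$, it tends to $(0,0,0,1)$, and $g(x_1)$ tends to $(0,1,1,0)$. Hence $\cT_1=\sA\cup\sB$. Outside $\sO$, the vector $v_1$ tends to $(0,0,\frac23,1)$, because the residual $\Psi(1,1,-\frac23,-1)^T=(\frac13,\frac13,\frac13,0)^T$ is orthogonal to the last three columns of $\Psi$. Thus $\Gamma_1=\sO\cup\sC$ and $x_2=x_1\ne\xs$ for large $N$.
\end{proof}

\begin{proof}[Proof of (c)]
We construct a cycle of length two. Let $T=t^4$, and take blocks of sizes
\[
|\sO|=1,\quad |\sA|=|\sA'|=N,\quad |\sB|=|\sB'|=2T^2N,\quad |\sE|=2t^5N,\quad |\sZ|=|\sE|+1 .
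\]
Set $k=1+|\sA|+|\sB|+|\sE|$. Here we describe a flat vector by its \emph{masses}, the sums of its entries over the blocks. Its $\ell_1$-norm is the sum of the absolute masses. The signal has mass $N$ on $\sO$, mass $1$ on each of $\sA,\sA'$, and no other mass. So $s=2N+1$, and $k\ge T^2s$ when $N\ge T^2$.

\emph{The core problem.} For masses $u$ on $(\sA,\sA',\sB,\sB',\sE)$, write $u_\sA^\pm=u_\sA\pm u_{\sA'}$ and $u_\sB^\pm=u_\sB\pm u_{\sB'}$. With parameters $w,K_1,K_2$ chosen below, let
\begin{gather*}
L_1=Tu_\sA^--2tu_\sE,\qquad L_2=u_\sB^-+4tu_\sE-wu_\sA^-,\\
Q(u)=L_1^2+\tfrac12L_2^2+u_\sE^2+\tfrac12K_1(u_\sA^+)^2+K_2u_\sA^+u_\sB^++\tfrac12(u_\sB^+)^2 .
\end{gather*}
The core problem minimizes $Q(u)$, where $u=(1,1,0,0,0)-z$, subject to $\|z\|_1\le2$ and a support constraint. It is invariant under the \emph{mirror map}, which swaps $\sA$ with $\sA'$, swaps $\sB$ with $\sB'$, and negates $\sE$. The vector $g=\frac12\nabla Q(u)$ has entries
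\begin{align*}
g_\sA,\ g_{\sA'}&=\tfrac12(K_1u_\sA^++K_2u_\sB^+)\pm(TL_1-\tfrac w2L_2),\\
g_\sB,\ g_{\sB'}&=\tfrac12(K_2u_\sA^++u_\sB^+)\pm\tfrac12L_2,\qquad g_\sE=2t(L_2-L_1)+u_\sE .
\end{align*}

\emph{Choice of parameters.} For $\alpha\in[\frac14,\frac34]$, put $a=\alpha/T$ and $c=2t^{-3}$. Define, in this order,
\[
w=\frac{(4t+1)c}a,\quad \mu=2t(\alpha-2tc)-c,\quad K_2=\frac{2\mu+2-a-c}{2-a},\quad \zeta=\frac{4t+2-K_2}{12t^2+4t+2},
\]
\[
K_1=2Tt\zeta-\tfrac w2(2-\zeta-4t\zeta)+\tfrac12K_2(2-\zeta).
\]
Consider the points
\[
\bar x=(0,\ 0,\ 0,\ 2-\zeta,\ \zeta),\qquad \bar v=(a,\ 0,\ 1-\tfrac a2,\ 1-\tfrac a2-c,\ c).
\]
At $\bar v$, we have $L_1=2tc-\alpha$ and $L_2=0$, so $g_\sB=g_{\sB'}=g_\sE=\mu$. At $\bar x$, we have $L_1=2t\zeta$ and $L_2=2-\zeta-4t\zeta$, so
\[
g_{\sA'}=0,\qquad g_{\sB'}=g_\sE=\nu:=4t-(12t^2+2t+1)\zeta .
\]
As $t\to\infty$, uniformly in $\alpha$,
\[
w/T\to0,\qquad \mu/t\to2\alpha,\qquad K_2/t\to2\alpha,\qquad t\zeta\to\frac{2-\alpha}6,\qquad K_1/T\to\frac{2-\alpha}3 .
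\]
At $\bar v$, it follows that $(g_\sA-\mu)/T\to(2-4\alpha)/3$. By the intermediate value theorem, we can choose $\alpha=\frac12+o(1)$ so that $g_\sA=\mu$ at $\bar v$. Then $\mu\sim\nu\sim K_2\sim t$ and $K_1\sim T/2$. At $\bar x$, we also have $g_\sA\sim T$ and $g_\sB\sim t$. Both points are nonnegative and have $\ell_1$-norm $2$.

\emph{Conditioning.} For a flat vector on the five core blocks, $2T^2N$ times its squared $\ell_2$-norm is the sum of the squares of
\[
Tu_\sA^-,\qquad u_\sB^-/\sqrt2,\qquad t^{3/2}u_\sE,\qquad Tu_\sA^+,\qquad u_\sB^+/\sqrt2 .
\]
In these coordinates, the matrix of $Q$ is $R^TR\oplus P$, where
\[
R=\begin{pmatrix}1&0&-2t^{-1/2}\\-\frac w{\sqrt2T}&1&2\sqrt2\,t^{-1/2}\\0&0&t^{-3/2}\end{pmatrix},\qquad
P=\begin{pmatrix}\frac{K_1}{2T^2}&\frac{K_2}{\sqrt2T}\\[2pt]\frac{K_2}{\sqrt2T}&1\end{pmatrix}.
\]
Since $R\to\mathrm{diag}(1,1,0)$ and $\det R=t^{-3/2}$, the eigenvalues of $R^TR$ are asymptotic to $1$, $1$ and $t^{-3}$. Since $P\to\mathrm{diag}(0,1)$ and $\det P=(K_1-K_2^2)/(2T^2)\sim1/(4T)$, those of $P$ are asymptotic to $1$ and $1/(4T)$. Hence $Q$ is positive definite, with condition number $(4+o(1))T$.

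\emph{The instance.} Fix a large $t$. Let $G$ have the quadratic form
\[
Q(u)+2T^2N\big(u_\sO^2+u_\sZ^2/|\sZ|\big)+2\tau u_\sZ u_\sA^++2u_\sO(u_{\sA'}+u_{\sB'}+u_\sE)
\]
on flat vectors, and let it equal $2T^2N\,\mathbb I$ on their complement. Without the last two terms, $G/(2T^2N)$ has the five eigenvalues above and the eigenvalue $1$. These two terms perturb it by $O(\tau)+O(N^{-1/2})$ in norm. Choose $\tau\in(0,\mu/2)$ small, and then $N$ large. The condition number is then $(4+o(1))T$, which gives the stated bound on $\delta_{3k}$ after rescaling.

Each entry of $g(z)$ is half the derivative of this form with respect to the mass of its block, at $u=\xs-z$. For $z=\cL(\cJ)$ with $\cJ\supseteq\sO$, the form stays bounded as $N\to\infty$, so $u_\sO\to0$. The limiting problem is therefore the core problem, with the extra block $\sZ$ and the extra terms $t^3u_\sZ^2+2\tau u_\sZ u_\sA^+$. It is still mirror invariant. Extend $\bar x,\bar v$ by zero on $\sZ$; at both points, $0<g_\sZ\le2\tau<\mu$. By the sign condition, $\bar x$ is the limiting minimizer on $\sA'\cup\sB'\cup\sE$, and $\bar v$ is the limiting minimizer on the complement of $\sA'$.

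\emph{The iterations.} Let $N$ be large. The entries of $g(0)$ are of order $N^2$ on $\sO$, equal to $N+O(1)$ on $\sA'\cup\sB'\cup\sE$, and bounded elsewhere. These four blocks contain exactly $k$ indices, so
\[
x_1=\cL(\sO\cup\sA'\cup\sB'\cup\sE).
\]
Its masses outside $\sO$ tend to $\bar x$. Since $g(x_1)$ tends to $0$ on $\sA'$ and to $\nu>0$ on $\sB'$, Lemma \ref{lem:ls}(i) forces $x_1$ to vanish on $\sA'$. Thus $\cX_1=\sO\cup\sB'\cup\sE$.

Outside $\cX_1$, the limit of $g(x_1)$ is zero on $\sA'$ and positive on $\sA\cup\sB\cup\sZ$. The latter set has $k$ indices, so it equals $\cT_1$. The masses of $v_1$ outside $\sO$ therefore tend to $\bar v$. After multiplication by $2T^2N$, the entries of $v_1$ on $\sO,\sA,\sE,\sB,\sB',\sZ$ tend to
\[
\infty,\qquad 2T\alpha,\qquad 2,\qquad 1-\tfrac a2,\qquad 1-\tfrac a2-c,\qquad 0,
\]
respectively. Hence $\Gamma_1=\sO\cup\sA\cup\sB\cup\sE$. Only limits and strict inequalities were used after the first iteration, so the mirrored argument gives $\Gamma_2=\sO\cup\sA'\cup\sB'\cup\sE$ and $x_3=x_1$. The iterates are periodic, and all of them vanish on $\sA\cup\sA'$.
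\end{proof}

\end{document}
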